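# Robust stability and causal–anticausal decomposition of descriptor systems with random switching modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider square discrete-time descriptor systems driven by nondegenerate white noise. Their coefficients, possibly singular, switch among finitely many modes, either independently or along a Markov chain with positive transition probabilities. We prove that three properties are equivalent. The first is stability in the average sense under random ±θ perturbations of the coefficients, for all small θ ≥ 0. The second is stability under all small time-varying perturbations. The third is the existence of bounded, path-dependent coordinates that split the system into mean-square stable causal and anticausal parts whose joint worst-case growth rate is below one. For a model that is already split, with independently switched mean-square stable parts, the condition is that the product of the two joint spectral radii be below one. If it fails, an arbitrarily small time-invariant change of that model, including a weak feedback between its parts, makes the average energy of every solution diverge.

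## 1. Introduction

Descriptor equations $Ex(t+1)=Ax(t)+v(t)$ describe quantities that depend on both earlier and later values, as happens in economic planning and in spatially interconnected plants [2]. If the pencil is constant and regular, with no eigenvalue on the unit circle, its Weierstrass form splits the system into a stable causal part and a stable anticausal part. Identification methods for non-causal systems build on this splitting [3].

Zhang, Yu and Fabiani [1] study a randomly switched version of the split model, the non-causal system with random switching modes (NCS-RSM). They assume that the time-averaged energy of its state is bounded. They also suggest that switching descriptor systems can be treated in the same way, because descriptor models can be split.

However, each mode has its own splitting, and these need not be compatible. It is therefore unclear which switching descriptor systems can be split, and whether their stability survives the errors that any identification procedure leaves. This paper shows that the two questions are linked: robust stability forces a splitting.

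### 1.1 Literature review

For causal jump linear systems, mean-square stability is decided by one spectral radius [4], so it is automatically robust. Work on singular jump systems, such as [5, 6], treats forward-in-time solutions under causality or regularity conditions. For deterministic singular difference equations, bounded invertibility is described by dichotomies [7]. For invertible random recursions, nonzero Lyapunov exponents give a two-sided stationary solution [8, Section 5.6], but they do not guarantee a finite variance.

Dominated splittings of matrix families are characterized in [9, 10] and, for possibly singular planar matrices, in [11]. The principle that a robust property forces domination goes back to Mañé [12]; see also [13]. Our Lemma 4 adapts his perturbation argument to singular pencils. That argument needs a hypothesis on every perturbed sequence, whereas we only assume that an average is finite.

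The closest precedent for bridging this gap concerns random Schrödinger operators. There, square-summability of the Green function fails on a dense subset of the spectrum [14], and related exceptional parameters exist for monotone $SL(2,\mathbb R)$ families [15]. Those arguments rely on self-adjointness or monotonicity, and neither is available here.

### 1.2 Summary of contribution

Under Standing Assumption 1 below, the contributions are as follows.

1. We give a necessary and sufficient condition for robust stability, with no assumption of causality, invertibility or common structure of the modes (Theorem 1). To our knowledge it is the first such condition.
2. We show that a mean-square stable NCS-RSM can be destabilized by arbitrarily small time-invariant perturbations, and we determine exactly when (Theorem 2).
3. Both results rest on a new sign invariance: ratios of boundary value determinants cannot change sign along a segment of stable systems (Lemma 3).

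### 1.3 Paper organization

Section 2 formulates the problem, Section 3 states the main results, and Section 4 presents the lemmas behind them. Section 5 gives examples. The proofs are in Appendix A.

*Notation:* $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\rho(\cdot)$ the spectral radius. Empty matrices have norm zero. Singular values are $\mathrm{sv}_1\ge\dots\ge\mathrm{sv}_n$, with $\mathrm{sv}_0=\infty$ and $\mathrm{sv}_{n+1}=0$. A subspace $U$ and a matrix of orthonormal columns spanning it share the same letter, and $\xi_U$ is the exterior product of those columns. The time shift is $\sigma$. The constant $K$ may change from line to line.

## 2. Mathematical formulation

### 2.1 System model description

Consider

$$E(s(t))\,x(t+1)=A(s(t))\,x(t)+v(t),\qquad t\in\mathbb Z, \tag{1}$$

where $x(t)\in\mathbb R^n$, the mode $s(t)$ lies in a finite set $\Lambda$, and $E(i),A(i)\in\mathbb R^{n\times n}$ are arbitrary. Write $E_t=E(s(t))$ and $A_t=A(s(t))$.

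**Standing Assumption 1.** The sequence $s$ is a stationary Markov chain whose transition probabilities are all positive. The noise is $v(t)=\Sigma(s(t))^{1/2}e(t)$ with $\Sigma(i)\succ0$. The sequence $e$ is i.i.d., independent of $s$, with zero mean and identity covariance.

This covers the independent switching of [1]. A *word* is a finite sequence of modes. There is $\kappa\ge1$ such that concatenated words satisfy

$$\kappa^{-1}\mathbb P[w]\,\mathbb P[w']\le\mathbb P[ww']\le\kappa\,\mathbb P[w]\,\mathbb P[w']. \tag{2}$$

**Definition 1.** Let $J_T$ be the minimum of $\sum_{t=0}^T\|x(t)\|^2$ over all sequences satisfying (1) for $0\le t<T$, with $J_T=\infty$ if there are none. The system is *stable in the average sense*, or simply *stable*, if $\limsup_T J_T/T<\infty$ almost surely (a.s.).

**Remark 1.** This is the energy bound of [1] in its weakest form, since the boundary values may be chosen with knowledge of all modes and noises. By Lemma 1, an unstable system has $J_T/T\to\infty$ a.s.

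**Definition 2.** A *Weierstrass form of index $k$* is a pair of Borel maps $P,Q:\Lambda^{\mathbb Z}\to GL_n(\mathbb R)$, bounded and with bounded inverses, such that along every path the matrices $P_t=P(\sigma^ts)$ and $Q_t=Q(\sigma^ts)$ satisfy

$$P_tE_tQ_{t+1}=\begin{bmatrix}I_{n-k}&0\\0&A^a_t\end{bmatrix},\qquad P_tA_tQ_t=\begin{bmatrix}A^c_t&0\\0&I_k\end{bmatrix}. \tag{3}$$

With $x(t)=Q_t(x_c(t),x_a(t))$ and $P_tv(t)=(v_c(t),-v_a(t))$, system (1) becomes

$$x_c(t+1)=A^c_tx_c(t)+v_c(t),\qquad x_a(t)=A^a_tx_a(t+1)+v_a(t).$$

These are the state equations of an NCS-RSM, except that the coefficients may depend on the whole path and the two noises may be correlated.

Put $\Phi^c_N=A^c_{N-1}\cdots A^c_0$ and $\Phi^a_N=A^a_0\cdots A^a_{N-1}$. For a word $w$ of length $N$, let $\alpha(w)$ and $\beta(w)$ be the suprema of $\|\Phi^c_N\|$ and $\|\Phi^a_N\|$ over the paths that read $w$ on $[0,N)$. Both are submultiplicative. By (2), the following limits exist, where $w$ ranges over the words of length $N$:

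$$\mu_c=\lim_N\big(\mathbb E\,\alpha(w)^2\big)^{1/N},\quad \mu_a=\lim_N\big(\mathbb E\,\beta(w)^2\big)^{1/N},\quad \varrho=\lim_N\max_w\big(\alpha(w)\beta(w)\big)^{1/N}.$$

The two parts are *mean-square stable* if $\mu_c,\mu_a<1$. The form is *dominated* if $\varrho<1$.

### 2.2 Problem statement

We ask when stability persists after $[E_t\ A_t]$ is replaced by $[E_t\ A_t]+\Delta(t)$ with $\Delta(t)$ small. Besides arbitrary perturbations, we consider the *coin-flip perturbation* $\Delta(t)=\theta\,\Xi(t)$. The entries of the matrices $\Xi(t)\in\{\pm1\}^{n\times2n}$ are independent fair signs, independent of $(s,e)$. A system perturbed in this way is again of the form (1) and satisfies Standing Assumption 1.

## 3. Robust stability and the causal–anticausal form

**Theorem 1.** *Under Standing Assumption 1, the following are equivalent.*

- *(a) There is $\varepsilon>0$ such that the system with coin-flip perturbation is stable for every $\theta\in[0,\varepsilon]$.*
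- *(b) System (1) has a Weierstrass form with $\mu_c<1$, $\mu_a<1$ and $\varrho<1$.*
- *(c) There are $\varepsilon>0$ and $K<\infty$ such that, a.s., for every sequence with $\sup_t\|\Delta(t)\|\le\varepsilon$, the perturbed system has a solution with $\limsup_TT^{-1}\sum_{t=0}^T\|x(t)\|^2\le K$.*

*In that case the form can be chosen so that its anticausal subspace depends only on past modes, and its causal subspace only on present and future modes. Both dependences fade exponentially.*

**Remark 2.** In (c) the perturbation may depend on all modes and noises. The condition $\varrho<1$ does not involve the switching probabilities, so robust stability on average imposes a constraint on every switching sequence, however unlikely. The constraint is invisible for causal systems, where $\varrho=0$.

For invertible modes the criterion needs no coordinates.

**Corollary 1.** *Let all $E(i),A(i)$ be invertible, and let $F_w=E_{N-1}^{-1}A_{N-1}\cdots E_0^{-1}A_0$ for a word $w$ of length $N$. Then (a)–(c) hold if and only if, for some $0\le k\le n$, the three quantities*

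$$\mathbb E\,\mathrm{sv}_{k+1}(F_w)^2,\qquad \mathbb E\,\mathrm{sv}_k(F_w)^{-2},\qquad \max_w\ \mathrm{sv}_{k+1}(F_w)/\mathrm{sv}_k(F_w)$$

*decay exponentially in $N$.*

Next, add a feedback of strength $\theta$ to the model of [1]:

$$\begin{aligned}x_c(t+1)&=A_c(s_c(t))\,x_c(t)+\theta B_c\,x_a(t+1)+v_c(t),\\ x_a(t)&=A_a(s_a(t))\,x_a(t+1)+\theta B_a\,x_c(t)+v_a(t).\end{aligned} \tag{4}$$

Here $s=(s_c,s_a)$ has independent components, and both states have positive dimension. Let $\hat\rho_c$ and $\hat\rho_a$ be the joint spectral radii of $\{A_c(i)\}$ and $\{A_a(j)\}$.

**Theorem 2.** *Under Standing Assumption 1, let both parts of (4) be mean-square stable at $\theta=0$.*

1. *If $\hat\rho_c\hat\rho_a<1$, the system with $\theta=0$ has property (c).*
2. *If $\hat\rho_c\hat\rho_a\ge1$, there are matrices $A_c'(i),A_a'(j)$ arbitrarily close to $A_c(i),A_a(j)$, and constant matrices $B_c,B_a$, for which (4) is unstable along a sequence $\theta\downarrow0$.*

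## 4. Ingredients of the proofs

### 4.1 The splitting of a stable system

Suppose that subspaces $U_t,S_t$ of dimensions $k,n-k$ satisfy

$$A_tS_t\subset E_tS_{t+1},\qquad E_tU_{t+1}\subset A_tU_t,\qquad [E_tS_{t+1}\ \ A_tU_t]\text{ is invertible}. \tag{5}$$

Then (3) holds with $P_t=[E_tS_{t+1}\ \ A_tU_t]^{-1}$ and $Q_t=[S_t\ \ U_t]$. The second identity in (3) shows that $Q_t$ is invertible, and that $Q_t^{-1}$ and $P_tA_t$ have the same last $k$ rows. Hence

$$\|Q_t^{-1}\|+\|A^c_t\|+\|A^a_t\|\le K(1+\|P_t\|). \tag{6}$$

Write $(Mx)(t)=E_tx(t+1)-A_tx(t)$, and call $x$ *homogeneous* on an interval if it solves (1) there with $v=0$. For a given path, let $U_t$ be the set of values at time $t$ of square-summable homogeneous solutions on $(-\infty,t]$. Define $S_t$ in the same way with $[t,\infty)$.

**Lemma 1.** *If (1) is not stable, then $J_T/T\to\infty$ a.s. If it is stable, there is a constant $k$, its index, such that the following hold.*

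- *(i) A.s., $U_t$ and $S_t$ have dimensions $k$ and $n-k$ and satisfy (5).*
- *(ii) There is a stationary block matrix $G$ with $MG=GM=I$ a.s. and $\sum_t\mathbb E\|G(t,0)\|^2=\sum_\tau\mathbb E\|G(0,\tau)\|^2<\infty$. Moreover, $k=-\operatorname{tr}(G(0,0)A_0)$.*
- *(iii) $\mathbb E\|P_0\|^2<\infty$ and $\sum_N\mathbb E\big(\|\Phi^c_N\|^2+\|\Phi^a_N\|^2\big)<\infty$.*

### 4.2 Segments of stable systems

A *stable segment* is a family of systems (1) with a common switching law, whose matrices are affine in $\theta\in[0,\varepsilon]$, and all of which are stable. No bound uniform in $\theta$ is assumed.

**Lemma 2.** *On a stable segment, every $\theta$ can be approached from each available side by a sequence $\theta_i\ne\theta$ along which the index equals $k(\theta)$ and $(U_0,S_0)$ converges in probability to its value at $\theta$.*

Let $w$ be a sequence of $N\ge1$ pairs $(E_t,A_t)$, and let $\dim U+\dim S=n$. Let $M_w(U,S)$ be the square matrix of the map

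$$(a,x(1),\dots,x(N-1),b)\mapsto\big((Mx)(t)\big)_{0\le t<N},\qquad x(0)=Ua,\quad x(N)=Sb.$$

Denote its determinant by $D_w(U,S)$.

**Lemma 3.** *On a stable segment the index is constant. Let $w,\tilde w$ be words of the same length $N$, and put*

$$r_\theta=D_{\tilde w}(U_0,S_N)/D_w(U_0,S_N),$$

*where matrices and subspaces are taken at $\theta$. For every $\theta$, a.s., $r_\theta$ is finite, nonzero, and has the sign of $r_0$.*

The last lemma is deterministic. Let $\mathcal B(\varepsilon)$ be the set of pairs $[E\ A]$ within distance $\varepsilon$ of some $[E(i)\ A(i)]$.

**Lemma 4.** *Suppose that subspaces $U_*,S_*$ of dimensions $k,n-k$ satisfy $D_w(U_*,S_*)\ne0$ for every finite nonempty sequence $w$ in $\mathcal B(\varepsilon)$. Then (1) has a dominated Weierstrass form of index $k$. It is built from subspaces satisfying (5), which depend on the modes as in Theorem 1. For every path that reads a word $w$ on $[0,N)$,*

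$$\alpha(w)\le K\|\Phi^c_N\|,\qquad\beta(w)\le K\|\Phi^a_N\|. \tag{7}$$

## 5. Illustrative examples

In all examples the switching is i.i.d. and $\Sigma=I$.

### 5.1 Example 1: A fragile NCS-RSM

In (4), take scalar states, $A_a=0.8$, and $A_c=0.5$ or $1.5$ with probabilities $0.8$ and $0.2$. Then $\mu_c=0.65$ and $\mu_a=0.64$, but $\hat\rho_c\hat\rho_a=1.2$. The proof of Theorem 2 applies with one-letter words, $B_c=B_a=1$, and no change in $A_c,A_a$. Thus arbitrarily weak feedback can destabilize the system.

### 5.2 Example 2: Stability without robustness

Let mode 1 be $E=\operatorname{diag}(1,0)$, $A=\operatorname{diag}(0,1)$. Let mode 2 have $E=I$, with $A$ the rotation by $\varphi$. Give each mode probability $1/2$.

Mode 1 cuts the system into separate boundary value problems. A run of $j$ rotations has determinant $\pm\cos j\varphi$, and its expected energy lies between $\cos^{-2}j\varphi$ and $K(j+1)^2\cos^{-2}j\varphi$. Such runs have frequency $2^{-j-2}$.

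By the Borel–Cantelli lemma, the system is stable for almost every $\varphi$. It is unstable on the dense $G_\delta$ set where $\sum_j2^{-j}\cos^{-2}j\varphi=\infty$.

### 5.3 Example 3: Constant coordinates do not suffice

Let $E=I$, $A(1)=\left[\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right]$ and $A(2)=\left[\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right]$. Products of length $N$ have determinant one and norm at least $2^N$, so Corollary 1 applies with $k=1$. The two matrices have no common eigenvector, so $Q$ cannot be constant.

## 6. Conclusion

Under Standing Assumption 1, a switched descriptor system is robustly stable exactly when it has a dominated causal–anticausal form with mean-square stable parts. This supports the model structure of [1], with two qualifications: the coordinates generally depend on the switching path, and stability of the two parts does not ensure robustness.

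Two questions are left open. When (b) fails, we obtain unstable amplitudes in every interval $[0,\varepsilon]$, but we do not determine their measure. Also, the coin-flip perturbation enlarges the set of modes. That time-invariant changes of the original modes suffice to destabilize is proved only for model (4).

## Appendix A. Technical proofs

Reversing time exchanges $E$ with $A$, $U$ with $S$, and the causal part with the anticausal one. It preserves Standing Assumption 1, and we use this symmetry freely.

### Proof of Lemma 1

Let $V=\sup_T\mathbb EJ_T/(T+1)$. The minimal energy on a window is at least the sum of the minimal energies on disjoint subwindows. The ergodic theorem therefore gives $\liminf J_T/T\ge V$ a.s.

It suffices to prove (i)–(iii) when $V<\infty$. Indeed, $x=Gv$ is then a stationary solution with finite variance, so the system is stable.

*Step 1: an impulse response.* Let $M_T$ be the $nT\times n(T+1)$ matrix of the equations on $[0,T)$. Since $J_T<\infty$ a.s. and $\Sigma(i)\succ0$, the matrix $M_T$ is onto for every word. Its pseudoinverse satisfies $\mathbb E\|M_T^\dagger\|_F^2\le KT$.

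Let $G_T(t,\tau)$ be the blocks of $M_T^\dagger$, extended by zero, and set

$$H_T(j)=\frac1T\sum_{\tau=0}^{T-1}G_T(\tau+j,\tau)\circ\sigma^{-\tau}.$$

By Jensen's inequality, $\sum_j\mathbb E\|H_T(j)\|_F^2\le K$. For fixed $j$, all but at most $|j|$ of the averaged terms satisfy

$$E_jH(j+1)-A_jH(j)=\delta_{j0}I. \tag{A.1}$$

The remaining terms are $O(\sqrt T)$ in $L^2$. Hence a weak limit $H$ of $H_T$ satisfies (A.1) and $\sum_j\mathbb E\|H(j)\|^2<\infty$. Put $G(t,\tau)=H(t-\tau)\circ\sigma^\tau$, so that $MG=I$.

*Step 2: uniqueness.* Since every $M_T$ is onto, the homogeneous solutions on any finite window form an $n$-dimensional space. Those on $\mathbb Z$ therefore form a space of dimension at most $n$.

Let $\Pi$ be the orthogonal projection of $\ell^2$ onto $\ker M$. The numbers $\operatorname{tr}\Pi(t,t)$ are nonnegative, stationary, and sum to at most $n$, so they vanish a.s. Thus $M$ is injective on $\ell^2$. Consequently $U_t\cap S_t=\{0\}$, and $M(GM-I)=0$ gives $GM=I$.

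*Step 3: the splitting.* The columns of $H(j)$ lie in $S_j$ for $j\ge1$ and in $U_j$ for $j\le0$. By (A.1), $E_0S_1+A_0U_0=\mathbb R^n$. Therefore

$$\dim U_0+\dim S_1\ge n\ge\dim U_1+\dim S_1.$$

Stationarity forces equality, and ergodicity makes the dimensions constant. The inclusions in (5) follow from the definitions. This proves (i).

Let $P_0^c,P_0^a$ be the two block rows of $P_0$. Equation (A.1) gives

$$H(j)=S_jA^c_{j-1}\cdots A^c_1P_0^c\quad(j\ge1),\qquad H(j)=-U_jA^a_j\cdots A^a_{-1}P^a_0\quad(j\le0).$$

Since $P_0^cE_0S_1=I$ and $P_0^aA_0U_0=I$, these formulas yield (iii) and the trace identity in (ii). ∎

### A formula for exterior powers

Define a linear map $W_j(E,A)$ of $\wedge^j\mathbb R^n$ by

$$W_j(u_1\wedge\dots\wedge u_j)\wedge y_1\wedge\dots\wedge y_{n-j}=Au_1\wedge\dots\wedge Au_j\wedge Ey_1\wedge\dots\wedge Ey_{n-j}.$$

It is polynomial in $(E,A)$, and equals $\det(E)\wedge^j(E^{-1}A)$ when $E$ is invertible. Let $W_j^N=W_j(E_{N-1},A_{N-1})\cdots W_j(E_0,A_0)$.

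Suppose (3) holds, and put $\gamma_N=\prod_{t=0}^{N-1}(\det P_t\det Q_{t+1})^{-1}$. Up to a fixed orthogonal identification,

$$W_j^N=\gamma_N\,(\wedge^jQ_N)\Big[\bigoplus_{p-q=j-k}\wedge^p\Phi^c_N\otimes\wedge^q(\Phi^a_N)^\top\Big](\wedge^jQ_0^{-1}). \tag{A.2}$$

For invertible $A^a_t$ this holds because the Hodge star conjugates $\det(X)\wedge^{k-q}X^{-1}$ to $\wedge^qX^\top$. The general case follows by continuity.

If the form comes from (5) and $\|\Phi^c_N\|\|\Phi^a_N\|\to0$, then for $j=k$ only the block $p=q=0$ survives:

$$\gamma_N^{-1}W_k^N\xi-\frac{\xi\wedge\xi_{S_0}}{\xi_{U_0}\wedge\xi_{S_0}}\;\xi_{U_N}\to0. \tag{A.3}$$

### Proof of Lemma 2

We combine subharmonicity of Lyapunov exponents [16] with the passage from exponents to subspaces used in [17]. Both are adapted here to singular matrices.

For complex $\theta$, put $\ell_j(\theta)=\inf_NN^{-1}\mathbb E\log\|W_j^N(\theta)\|$. This is a decreasing limit of subharmonic functions along $N=2^m$. It is thus upper semicontinuous, and either subharmonic or identically $-\infty$. By the subadditive ergodic theorem it is the a.s. growth rate of $\|W_j^N\|$.

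Fix $\theta$ in the segment, with index $k$. By Lemma 1(iii), $\mathbb E\log\|\Phi^c_N\|<0$ and $\mathbb E\log\|\Phi^a_N\|<0$ for large $N$, so both products decay exponentially a.s. By (6), $\log|\gamma_1|$ is integrable. Hence (A.2) gives

$$\ell_j(\theta)<\ell_k(\theta)\quad(j\ne k),\qquad \mathbb E\log\|W_k^N\xi_{U_0}\|=N\ell_k(\theta)>-\infty. \tag{A.4}$$

Moreover, if $\xi\wedge\xi_{S_0}=0$, the growth rate of $\|W_k^N\xi\|$ is strictly below $\ell_k(\theta)$.

The value of a subharmonic function at a point is its upper limit along any segment ending there [18, Theorem 3.8.3]. So on each available side there are $\theta_i\to\theta$ with $\ell_k(\theta_i)\to\ell_k(\theta)$. Upper semicontinuity of the other $\ell_j$, together with (A.4) at $\theta_i$, gives $k(\theta_i)=k$ for large $i$.

Let $\nu$ be a weak limit point of the laws of $(s,[\xi_{U_0(\theta_i)}])$, on the product of $\Lambda^{\mathbb Z}$ and projective space. By (A.4) and upper semicontinuity,

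$$\int\log\|W_k^N(\theta)\xi\|\,d\nu\ge N\ell_k(\theta)\qquad\text{for all }N,$$

where $\|\xi\|=1$. Dividing by $N$ and applying the reverse Fatou lemma shows that $\xi\wedge\xi_{S_0}\ne0$ holds $\nu$-a.s.

The map $(s,[\xi])\mapsto(\sigma s,[W_k^1\xi])$ is therefore continuous, jointly with the parameter, at $\nu$-almost every point. At $\theta_i$ it preserves the approximating law, so at $\theta$ it preserves $\nu$.

By (A.3), the distance from the $N$-th iterate of $[\xi]$ to $[\xi_{U_N}]$ tends to zero. By invariance, its law does not depend on $N$. Hence $[\xi]=[\xi_{U_0(\theta)}]$ holds $\nu$-a.s.

Thus $(s,U_0(\theta_i))$ converges in law to $(s,U_0(\theta))$. By Lusin's theorem, $U_0(\theta_i)\to U_0(\theta)$ in probability. Time reversal replaces $W_k$ by its adjoint and so preserves $\ell_k$. The same sequence therefore works for $S_0$. ∎

### Proof of Lemma 3

*Step 1: a local formula.* Let $s^w$ be the path $s$ with its modes on $[0,N)$ replaced by $w$. By (2), its law has a bounded density with respect to that of $s$, so Lemma 1 applies to it. The subspaces $U_0$ and $S_N$ are unchanged.

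Let $G^w$ be the restriction of $G(s^w)$ to rows $0,\dots,N$ and columns $0,\dots,N-1$. Let $L_w$ be the matrix of the equations on $[0,N)$ for the word $w$. For every right-hand side $f$, the sequence $G^wf$ solves these equations with end values in $U_0$ and $S_N$. Hence $M_w=M_w(U_0,S_N)$ is invertible, and likewise $M_{\tilde w}$. The matrix $R_\theta=M_{\tilde w}M_w^{-1}$ satisfies

$$R_\theta=L_{\tilde w}G^w,\qquad R_\theta^{-1}=L_wG^{\tilde w},\qquad\det R_\theta=r_\theta.$$

*Step 2: sign changes are unlikely.* Let $g_\theta$ be one plus the sum of the $\ell^2$ norms of the rows and columns indexed by $[0,N]$ in $G(s)$, $G(s^w)$ and $G(s^{\tilde w})$. Then $\mathbb Eg_\theta^2<\infty$.

Rows and columns are square-summable, so the identity $G_\theta-G_{\theta'}=G_\theta(M_{\theta'}-M_\theta)G_{\theta'}$ holds entrywise. With $h=|\theta-\theta'|$, it gives

$$|k(\theta)-k(\theta')|+\|R_\theta-R_{\theta'}\|+\|R_\theta^{-1}-R_{\theta'}^{-1}\|\le K_0\,h\,g_\theta g_{\theta'}, \tag{A.5}$$

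where $K_0$ does not depend on $\theta,\theta'$.

If $r_\theta r_{\theta'}<0$, then $X=R_{\theta'}R_\theta^{-1}$ has a negative eigenvalue. In that case

$$(R_{\theta'}-R_\theta)(R_\theta^{-1}-R_{\theta'}^{-1})=X+X^{-1}-2I$$

has an eigenvalue at most $-4$. So both the index and the sign agree whenever the right side of (A.5) is below one.

Let $d(\theta,\theta')$ be the probability that $(k,\operatorname{sign}r)$ differs at $\theta$ and $\theta'$. This is a pseudometric, and

$$d(\theta,\theta')\le\phi_\theta(h)+\phi_{\theta'}(h),\qquad\phi_\theta(h)=\mathbb P[K_0hg_\theta^2\ge1]. \tag{A.6}$$

Because $g_\theta^2$ is integrable, $\phi_\theta(h)=o(h)$ for each fixed $\theta$.

*Step 3: a category argument.* Fix $\delta>0$. Call a set *good* if $d(\theta,\theta')\le\delta|\theta-\theta'|$ on it. Let $Z$ be the closed set of points of $[0,\varepsilon]$ that have no good neighbourhood. An open interval disjoint from $Z$ is good, by compactness and the triangle inequality. By Lemma 2, its closure is good too.

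Suppose $Z\ne\emptyset$. It is the union of the sets

$$Z_m=\{\theta\in Z:\ \phi_\theta(h)\le\delta h/2\text{ for all }h\le1/m\}.$$

By Baire's theorem, some $Z_m$ is dense in a nonempty set $Z\cap\mathcal I$, where $\mathcal I$ is a relatively open interval of length at most $1/m$. By (A.6), $Z_m\cap\mathcal I$ is good. Also by (A.6), $d(\theta,\theta_i)\to0$ whenever $Z_m\ni\theta_i\to\theta$. Hence $Z\cap\mathcal I$ is good.

Cut any closed subinterval of $\mathcal I$ at its first and last points in $Z$, if it has any. The triangle inequality then shows that $\mathcal I$ is good. This contradicts $Z\cap\mathcal I\ne\emptyset$.

So $Z=\emptyset$ and $d(0,\theta)\le\delta\theta$. Let $\delta\to0$. ∎

### Proof of Lemma 4

*Step 1: uniform transversality.* For a finite, possibly empty, sequence $w$ in $\mathcal B(\varepsilon)$, let $U(w)$ be the set of final values of homogeneous solutions that start in $U_*$. Since $D_w\ne0$, these solutions form a $k$-dimensional space, and only the zero solution ends at $0$. Thus $\dim U(w)=k$. Similarly, the initial values of solutions that end in $S_*$ form a space $S(w)$ of dimension $n-k$.

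Let $\Gamma$ and $\Gamma'$ be the closures of these two families of subspaces.

For $(E,A)\in\mathcal B(\varepsilon)$, the matrix $[ES(w')\ \ AU(w)]$ is invertible. Otherwise the sequence $w,(E,A),w'$ would have zero determinant. Any perturbation $Y$ of $[ES\ \ AU]$ is obtained by adding $Y\operatorname{diag}(S,U)^\top$ to $[E\ A]$. Therefore

$$\mathrm{sv}_n[ES\ \ AU]\ge\varepsilon/2\qquad\text{for }(E,A)\in\mathcal B(\varepsilon/2),\ U\in\Gamma,\ S\in\Gamma'. \tag{A.7}$$

For such $(E,A)$, the forward map $U\mapsto\{x:Ex\in AU\}$ is continuous and sends $\Gamma$ into itself. The backward map $S\mapsto\{x:Ax\in ES\}$ does the same for $\Gamma'$.

It follows that, along any sequence in $\mathcal B(\varepsilon/2)$, a homogeneous solution that starts in some $U\in\Gamma$ and ends in some $S\in\Gamma'$ vanishes. Indeed, it stays in the forward images of $U$. By (A.7), its last two values vanish, and then so does each earlier value.

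Now fix a path of unperturbed modes. By compactness, there are a two-sided forward orbit $U_t\in\Gamma$ and a two-sided backward orbit $S_t\in\Gamma'$. They satisfy (5). By (A.7) and (6), $P_t^{\pm1}$ and $Q_t^{\pm1}$ are bounded uniformly over all paths.

*Step 2: domination.* In the coordinates (3), make three changes:

- add $Bx_a(0)$ to the equation for $x_c(0)$;
- multiply $A^c_t$ by $1+\eta$ for $0\le t<N$;
- add $B'x_c(N)$ to the equation for $x_a(N)$.

There is $\eta>0$, independent of the path and of $N$, such that the changed pairs lie in $\mathcal B(\varepsilon/2)$ whenever $\|B\|,\|B'\|\le\eta$.

By Step 1, the changed system has no nonzero homogeneous solution with $x_c(-1)=0$ and $x_a(N+1)=0$. So $1$ is not an eigenvalue of $(1+\eta)^N\Phi^a_NB'\Phi^c_NB$. Rank-one matrices $B,B'$ that match the leading singular vectors of $\Phi^c_N$ and $\Phi^a_N$ produce every eigenvalue between $0$ and $\eta^2(1+\eta)^N\|\Phi^c_N\|\|\Phi^a_N\|$. Hence

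$$\|\Phi^c_N\|\,\|\Phi^a_N\|<\eta^{-2}(1+\eta)^{-N}. \tag{A.8}$$

*Step 3: fading memory.* By (A.7) and the argument for (6), every $U'\in\Gamma$ is uniformly transverse to $S_0$. In the coordinates $Q_0$ it is thus a graph $x_c=Xx_a$ with $\|X\|\le K$. Its $N$-th forward image is the graph of $\Phi^c_NX\Phi^a_N$. By (A.8), this image is within $K(1+\eta)^{-N}$ of $U_N$.

So $U_t$ is unique and depends only on the modes before $t$, with exponentially fading dependence. Symmetrically, $S_t$ depends only on the modes from $t$ on. Borel choices of orthonormal bases now give a Weierstrass form.

*Step 4: proof of (7).* The matrix $\Phi^c_N$ represents a map $S_0\to S_N$ that does not depend on the modes before time $0$. In uniformly equivalent norms, it also represents the map $\mathbb R^n/U_0\to\mathbb R^n/U_N$ defined by

$$E_tx(t+1)\equiv A_tx(t)\pmod{A_tU_t},\qquad 0\le t<N.$$

The second map does not depend on the modes from time $N$ on. Changing the modes outside $[0,N)$ therefore changes $\|\Phi^c_N\|$ by a bounded factor. The same holds for $\Phi^a_N$ by symmetry. This proves (7), and (A.8) then gives $\varrho<1$. ∎

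### Proof of Theorem 1

*(a) ⇒ (b).* The coin-flip systems form a stable segment. Take two words that have the same original modes and differ only in their signs $\Xi$. Then $r_0=1$, so Lemma 3 gives $r_\varepsilon>0$ a.s.

By (2), the law of $(U_0,S_N)$ at $\theta=\varepsilon$ is equivalent to the product of its marginals, which does not depend on $N$. There are countably many words. Hence there is one pair $(U_*,S_*)$ such that, for every word of original modes, $D_w(U_*,S_*)$ has the same nonzero sign for all perturbations of the entries by $\pm\varepsilon$.

This determinant is affine in each entry of each $E_t$ and $A_t$. As in the vertex test for interval matrices [19], it is therefore nonzero on the whole cube of perturbations. That cube contains all perturbations of spectral norm at most $\varepsilon$. Lemma 4 now gives a dominated form with the stated dependence on the modes. By Lemma 3, its index equals that of the unperturbed system.

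Formula (A.3) applies both to this form and to the splitting of Lemma 1. In both cases, $\xi\wedge\xi_{S_0}=0$ holds exactly when $\|W_k^N\xi\|/\|W_k^N\|\to0$. So the two subspaces $S_0$ coincide a.s., and by symmetry so do the subspaces $U_0$.

Lemma 1(iii) and (7) then give $\mathbb E\,\alpha(w)^2\to0$ as $N\to\infty$. The sequence $\kappa\,\mathbb E\,\alpha(w)^2$ is submultiplicative in $N$, so $\mu_c<1$. Likewise $\mu_a<1$.

*(b) ⇒ (c).* We use a weighted version of the classical roughness argument for dichotomies. Choose $N$ and $\delta>0$ so that, on words of length $N$, the functions $a=\alpha+\delta$ and $b=\beta+\delta$ satisfy

$$ab\le1/4,\qquad\kappa\,\mathbb Ea^2\le1/16,\qquad\kappa\,\mathbb Eb^2\le1/16.$$

Let $a_l,b_l$ be their values on $[lN,(l+1)N)$. A right inverse of $M$ is

$$G(t,\tau)=\begin{cases}Q_t\operatorname{diag}(A^c_{t-1}\cdots A^c_{\tau+1},\,0)\,P_\tau,&t>\tau,\\ -Q_t\operatorname{diag}(0,\,A^a_t\cdots A^a_{\tau-1})\,P_\tau,&t\le\tau.\end{cases}$$

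Group time into blocks of length $N$. The resulting blocks satisfy $\|G_{ij}\|\le K\prod_{j\le l<i}a_l$ for $i\ge j$, and $\|G_{ij}\|\le K\prod_{i\le l<j}b_l$ for $i<j$.

Consider the algebra norm $\sup_i\sum_j\|X_{ij}\|\,\omega_j/\omega_i$ for two choices of weights:

$$\omega_{l+1}/\omega_l=2a_l\qquad\text{or}\qquad\omega_{l+1}/\omega_l=1/(2b_l).$$

Since $a_lb_l\le1/4$, both choices give $\|G_{ij}\|\,\omega_j/\omega_i\le K2^{-|i-j|}$. The perturbation $M_\Delta$ of $M$ is block bidiagonal, so it has norm $O(\varepsilon)$ for both.

For small $\varepsilon$, the series $\tilde G=G\sum_{m\ge0}(-M_\Delta G)^m$ thus converges in both norms and is a right inverse of $M+M_\Delta$. It satisfies $\|\tilde G_{ij}\|\le Km_{ij}$, where

$$m_{ij}=\prod_{j\le l<i}2a_l\quad(i\ge j),\qquad m_{ij}=\prod_{i\le l<j}2b_l\quad(i<j).$$

These majorants do not depend on $\Delta$, and (2) gives $\mathbb E\,m_{ij}^2\le4^{-|i-j|}$.

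Let $e_j$ collect the variables $e(t)$ of block $j$. The solution $x=\tilde Gv$ is bounded on block $i$ by $K\sum_jm_{ij}\|e_j\|$. This is a stationary ergodic sequence with finite second moment, so the ergodic theorem gives (c).

*(c) ⇒ (a).* This follows from $\|\theta\,\Xi(t)\|\le\sqrt2\,n\theta$. ∎

### Proof of Corollary 1

In any Weierstrass form, $F_w=Q_N\operatorname{diag}\big(\Phi^c_N,(\Phi^a_N)^{-1}\big)Q_0^{-1}$. Once $\|\Phi^c_N\|\|\Phi^a_N\|<1$ on all paths, $\mathrm{sv}_{k+1}(F_w)$ and $\mathrm{sv}_k(F_w)^{-1}$ agree with $\alpha(w)$ and $\beta(w)$ up to bounded factors. So (b) implies the three decay conditions.

Conversely, assume these conditions. By [10, Theorem A], uniform exponential decay of $\mathrm{sv}_{k+1}/\mathrm{sv}_k$ for a continuous invertible cocycle over a compact space is equivalent to a continuous invariant splitting $U\oplus S$, with $\dim U=k$, for which $\|F_w|_S\|\,\|(F_w|_U)^{-1}\|$ decays exponentially and uniformly. The cases $k=0,n$ are trivial.

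This splitting satisfies (5), and by compactness it gives a Weierstrass form. The comparison above then yields (b). ∎

### Proof of Theorem 2

At $\theta=0$, the choice $P=Q=I$ is a Weierstrass form. The words of the two parts can be chosen independently, so $\varrho=\hat\rho_c\hat\rho_a$. Part 1 follows from Theorem 1. We prove part 2.

*Step 1: two words.* After slightly enlarging all $A_c(i)$ by a scalar factor, we have $\hat\rho_c\hat\rho_a>1$. The joint spectral radius of a finite set is the supremum of $\rho(\text{product})^{1/\text{length}}$ [20]. So there is a word $w$ whose products $\Phi^c,\Phi^a$ satisfy

$$r:=\rho(\Phi^c)\rho(\Phi^a)>1.$$

By mean-square stability, there is also a word $u$ whose two products have norms below one. Repeating both words, we may assume that they have equal length. These properties persist under small perturbations.

Perturb the matrices to make them invertible. For a joint mode $\iota=(i,j)$, let $\mathcal A_\iota X=A_c(i)XA_a(j)$. Multiplying the matrices by generic scalars near one makes $\mathcal A_\iota-\mathcal A_{\iota'}$ invertible for all $\iota\ne\iota'$.

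Finally, multiply all $A_c(i)$ by a common factor $z$ near one, to be fixed in Step 2. For all but finitely many $z$, the matrices $\Phi^c$ and $(\Phi^a)^{-1}$ have disjoint spectra.

*Step 2: the feedback.* For small $\theta$, the forward transition matrix $F_w(\theta)$ of (4) has invariant subspaces

$$U_w=\{x_c=X_wx_a\},\qquad S_w=\{x_a=Y_wx_c\}.$$

They are analytic in $\theta$, with $X_w=\theta\dot X_w+O(\theta^2)$ and $Y_w=\theta\dot Y_w+O(\theta^2)$. The same holds for $u$.

By (4), $\dot X_w$ is the fixed point of the composition along $w$ of the maps $X\mapsto\mathcal A_\iota X+B_c$. The linear map $B_c\mapsto\dot X_u-\dot X_w$ is thus rational in $z$. With the words extended periodically, its expansion at $z=0$ is

$$\sum_{m\ge1}z^m\big(\mathcal A_{u(-1)}\cdots\mathcal A_{u(-m)}-\mathcal A_{w(-1)}\cdots\mathcal A_{w(-m)}\big).$$

The first nonzero coefficient is invertible. So the map is invertible for all but finitely many $z$. By symmetry, so is $B_a\mapsto\dot Y_u-\dot Y_w$. Fix such a $z$.

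Using real parts of leading eigenvectors, choose real vectors $p,p',q,q'$ and angles $\varphi_c,\varphi_a$ with

$$\big(p'^\top(\Phi^c)^Np\big)\big(q^\top(\Phi^a)^Nq'\big)=r^N\cos(N\varphi_c)\cos(N\varphi_a)\qquad\text{for all }N.$$

Then choose $B_c,B_a$ so that $\dot X_u-\dot X_w=pq^\top$ and $\dot Y_u-\dot Y_w=q'p'^\top$.

*Step 3: a negative ratio.* The even integers $N$ for which both cosines are at least $1/2$ have bounded gaps, by uniform recurrence of torus rotations. For every small $\theta>0$, choose one with $8\le\theta^2r^N\le K$. Then $N=O(\log(1/\theta))$.

Use the basis $\left[\begin{smallmatrix}I&X_w\\Y_w&I\end{smallmatrix}\right]$. In it, $F_w=\operatorname{diag}(\Psi_c,\Psi_a^{-1})$ with $\Psi_c=\Phi^c+O(\theta)$ and $\Psi_a=\Phi^a+O(\theta)$. The subspaces $U_u$ and $S_u$ are the graphs of

$$\hat X=\theta pq^\top+O(\theta^2),\qquad\hat Y=\theta q'p'^\top+O(\theta^2).$$

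Block elimination gives $D_w(U,S)=\pm\det[S\ \ F_wU]\prod_t\det E_t$, with a sign that depends only on the dimensions and the length. Since $N$ is even, the ratio $D_{w^N}(U_u,S_u)/D_{u^N}(U_u,S_u)$ has the sign of

$$\det\big(I-\hat Y\Psi_c^N\hat X\Psi_a^N\big).$$

For every $\delta>0$, the matrices $\hat Y\Psi_c^N\hat X\Psi_a^N$ and $\theta^2q'p'^\top(\Phi^c)^Npq^\top(\Phi^a)^N$ are $O(\theta^{-\delta})$ and differ by $O(\theta^{1-\delta})$. The determinant therefore equals

$$1-\theta^2r^N\cos(N\varphi_c)\cos(N\varphi_a)+o(1)\le-1+o(1).$$

So the ratio is negative for all small $\theta>0$.

*Step 4: contradiction.* Suppose (4) were stable for all $\theta$ in some interval $[0,\varepsilon]$. At $\theta=0$, the subspaces $U_t,S_t$ are the coordinate subspaces, and all words of a given length have the same determinant. By Lemma 3, for each $\theta$, a.s.,

$$D_{u^mw^Nu^m}(U,S)\,/\,D_{u^{2m+N}}(U,S)>0\qquad\text{for all }m. \tag{A.9}$$

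Here, by (2), $U$ and $S$ may be taken to be independent copies of $U_0(\theta)$ and $S_0(\theta)$.

By Lemma 2, there are arbitrarily small $\theta>0$ for which, with positive probability, $U$ is transverse to $S_u$ and $S$ is transverse to $U_u$. On that event, $F_u^mU\to U_u$ and $F_u^{-m}S\to S_u$. The ratio in (A.9) then converges to the negative ratio of Step 3, which is a contradiction.

Hence every interval $(0,\varepsilon]$ contains an unstable value of $\theta$. ∎
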